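# A HIRSCH BOUND FOR ELECTRICAL RESISTANCE AND THE SEARCH TIME OF THE VERTEX REACHING ALGORITHM ON SIMPLE POLYTOPES

Claude

*Autonomous unpublished manuscript*

We study the unbiased random walk along the edges of a simple polytope of dimension $n\ge2$ with $m$ facets and $r$ vertices. The effective resistance between any two vertices is shown to be at most $(2(m-n)+1)/n$. The walk therefore reaches any prescribed vertex in an expected number of steps at most $(2(m-n)+1)r$. In the worst case both bounds are best possible up to a factor that is asymptotically 2. For arbitrary pointed polyhedra, the $\ell_p$ analogue of the polynomial Hirsch conjecture is established for every fixed integer $p\ge2$. The conjecture itself is the case $p=\infty$ and is not settled here.

Key Words: Monte Carlo, random walk, simple polytope, hitting time, effective resistance, Hirsch conjecture.

## 1. INTRODUCTION

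Let $P$ be a simple polytope of dimension $n\ge2$ with $m$ facets and $r$ vertices. If we move from vertex to vertex along randomly chosen edges, how long will it take to reach a prescribed vertex $v$? That is, how large can $E_uT_v$ be, where $T_v$ is the time of the first visit to $v$ and $u$ is the starting vertex?

In the report that proved the asymptotic uniformity of hit-and-run, Smith [17] included this walk among his symmetric mixing algorithms and called it the *vertex reaching algorithm*. He reasoned that the vertices visited behave in the long run like independent uniform draws, and concluded that the expected search time is $r$. This does not follow from asymptotic uniformity. On a polygon, for example, the search time is of order $r^2$. We will nevertheless show that on every simple polytope his estimate is correct up to a factor of order $m-n$:

$$E_uT_v+E_vT_u\le\big(2(m-n)+1\big)\,r. \tag{1}$$

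There are simple polytopes with $E_uT_v\ge(1-o(1))(m-n)r$ as $n\to\infty$, so a factor of this order is unavoidable.

The bound is of interest for two reasons. First, $r$ may be exponential in the dimension while $m-n$ is linear. On a simple polytope the walk is thus nearly as good as independent uniform sampling at finding a given vertex, at visiting all vertices, and at equalizing their observed frequencies. This is so even when it takes exponentially long to mix.

Second, regard each edge as a unit resistor. Then (1) is equivalent to the following bound on the effective resistance:

$$R(u,v)\le\frac{2(m-n)+1}{n}. \tag{2}$$

Hirsch conjectured that the distance from $u$ to $v$ is at most $m-n$. This is false (Santos [15]), and no polynomial bound on the distance is known. By (2), the Hirsch bound does hold for the resistance metric of every simple polytope with $n\ge3$, with a factor of order $n$ to spare. For polyhedra that need not be simple we obtain a polynomial bound, both for resistance and for its $\ell_p$ analogues with $p$ fixed.

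## 2. BACKGROUND

For a real function $f$ on the vertices of a connected graph, put $D_p(f)=\sum|f(x)-f(y)|^p$, the sum being over the edges $xy$. The effective resistance is

$$R(u,v)=\max_f\ (f(u)-f(v))^2/D_2(f),$$

where $f$ is nonconstant. If the graph has $N$ edges, then (Chandra et al. [3])

$$E_uT_v+E_vT_u=2N\,R(u,v). \tag{3}$$

For a simple polytope $2N=nr$. Three kinds of technique have been available for estimating these quantities, based on degrees, on spectra, and on diameters.

Degree techniques use only the regularity of the graph. They give a search time of order $r^2$ (Kahn et al. [7]), which may exceed Smith's estimate by an exponential factor.

Spectral techniques do better when the graph is an expander. However, the connected sum of two copies of a simple polytope at a vertex is a simple polytope whose graph is bisected by $n$ edges. Its spectral gap is of order at most $1/r$. Narayanan, Shah and Srivastava [12] obtain useful spectral estimates for polytopes, but with geometric weights in place of the uniform ones. Resistances on polytope graphs are studied by De Loera et al. [4], in connection with discrete curvature.

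Diameter techniques rest on the inequality $R(u,v)\le\operatorname{dist}(u,v)$. The distance is at most $2^{n-3}m$ for $n\ge3$ (Larman [9]), and at most $(m-n)^{\log_2n}$ (Todd [19], sharpening Kalai and Kleitman [8]). The refinements of Sukegawa [18] and of Liu, Ge and Ye [10] are still quasi-polynomial in general. Natura [13] proves a polynomial bound for circuit walks, but these leave the edge graph. Even the original Hirsch bound would give only $n(m-n)r$ by this route, which is weaker than (1) by a factor of order $n$.

We borrow the setting of the diameter techniques. The layer sequences of the next section are a variant of the connected layer families of Eisenbrand et al. [6] and of their nonuniform versions from the Polymath 3 project (see [16]). Inducting on facets and on initial and final runs of layers is the idea of Kalai and Kleitman. Assigning lengths to layers follows the method of extremal length (Duffin [5]).

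Connected layer families can have almost quadratic length [6], so this setting yields no linear bound on distance. Resistance behaves differently because all the facets can be used at once. Each edge of a simple polytope lies in exactly $n-1$ facets, so lower bounds for $D_2(f)$ on the separate facets may be added. The main work is to add them without losing anything from one dimension to the next.

## 3. LAYER SEQUENCES AND THEIR RESISTANCE

A *layer sequence* $\mathcal L=(L_1,\dots,L_s)$, $s\ge1$, is a list of finite nonempty families of finite sets. The sets are called *members* and their elements *labels*. A set may be a member of several layers. For a member $e$ and a set of labels $Y$, write

$$J(e)=\{t:e\in L_t\},\qquad I(Y)=\{t:Y\subseteq e\text{ for some }e\in L_t\}.$$

The first of the following conditions is imposed throughout. The other two are imposed only where stated.

**Assumption:**

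(a) Every $I(Y)$ is a set of consecutive integers, possibly empty.

(b) All members have the same size $d$.

(c) Every $(d-1)$-element subset of a member of a layer lies in a second member of that layer.

For weights $w_t\ge0$ put $w(J)=\sum_{t\in J}w_t$. For an integer $p\ge2$, the *resistance* $\rho_p(\mathcal L)$ is the least number $\rho$ such that

$$\Big(\sum_tw_t\Big)^p\le\rho^{\,p-1}\sum_e w(J(e))^p\qquad\text{for all }w\ge0, \tag{4}$$

where each distinct member $e$ is counted once. If there are no labels, the only member is the empty set and $\rho_p=1$.

For a nonempty set $W\subseteq I(Y)$, let $\mathcal L[Y,W]$ be the sequence of layers $\{e\setminus Y:Y\subseteq e\in L_t\}$, $t\in W$. It inherits each of (a), (b), (c) that $\mathcal L$ satisfies, with $d-|Y|$ in place of $d$.

**Lemma 1:** *Let $f$ be a nonconstant function on the vertices of a pointed $n$-dimensional polyhedron $P$ with $m$ facets. There is a layer sequence $\mathcal L$ with at most $m$ labels, satisfying* (a)*, such that*

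$$(\max f-\min f)^p\le\rho_p(\mathcal L)^{p-1}D_p(f).$$

*If $P$ is simple, then* (b) *holds with $d=n-1$. If $P$ is simple and bounded and $n\ge2$, then* (c) *holds as well.*

**Proof:** Let $z_0<\dots<z_s$ be the values of $f$. Identify each bounded edge with the set of facets containing it. Let $L_t$ consist of the edges with $f\le z_{t-1}$ at one end and $f\ge z_t$ at the other.

A set $Y$ of facets intersects in a face $F$, where $F=P$ if $Y$ is empty. The graph of a nonempty face is connected. Hence $t\in I(Y)$ exactly when $F$ has a vertex with $f\le z_{t-1}$ and a vertex with $f\ge z_t$. This proves (a) and shows that the layers are nonempty. For $w_t=z_t-z_{t-1}$, the number $w(J(e))$ is the absolute change of $f$ along $e$. The stated inequality is therefore an instance of (4).

An edge of a simple polyhedron lies in $n-1$ facets, which is (b). In the bounded case any $n-2$ of these facets meet in a polygon. If the boundary of that polygon crosses a level of $f$ once, it crosses it a second time. This is (c). ■

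Lemma 1 reduces our problem to bounding $\rho_p$. Call $w$ *extremal* if it minimizes $\sum_ew(J(e))^p$ among probability vectors. The minimum equals $\rho_p^{1-p}$. Deleting the layers in which an extremal $w$ vanishes does not change $\rho_p$, so we may always suppose that $w$ is positive.

**Lemma 2:** *Let $w$ be positive and extremal, let $\rho=\rho_p(\mathcal L)$, and put $\theta(e)=(\rho\,w(J(e)))^{p-1}$. Then $\theta$ is a probability distribution on each layer. If $\pi_t(Y)$ is the probability that a member drawn from $L_t$ according to $\theta$ contains $Y$, then for every nonempty $W\subseteq I(Y)$,*

$$w(W)\le\sum_{t\in W}w_t\,\pi_t(Y)^{-1/(p-1)}\le\rho_p(\mathcal L[Y,W])/\rho. \tag{5}$$

**Proof:** At a positive minimizer all partial derivatives agree, so $\sum_{e\in L_t}w(J(e))^{p-1}$ does not depend on $t$. Multiplying by $w_t$ and summing shows that its value is $\rho^{1-p}$. This proves the first assertion. The first inequality in (5) holds because $0<\pi_t(Y)\le1$ on $I(Y)$.

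Put $\lambda_t=\pi_t(Y)^{-1/(p-1)}$ and $S=\sum_{t\in W}w_t\lambda_t$. By Hölder's inequality,

$$\sum_{e\supseteq Y}\Big(\sum_{t\in J(e)\cap W}w_t\lambda_t\Big)^p\le\sum_{e\supseteq Y}w(J(e))^{p-1}\sum_{t\in J(e)\cap W}w_t\lambda_t^p=\rho^{1-p}\sum_{t\in W}w_t\lambda_t^p\,\pi_t(Y)=\rho^{1-p}S.$$

Now apply (4) to $\mathcal L[Y,W]$ with the weights $w_t\lambda_t$. We obtain $S^p\le(\rho_p(\mathcal L[Y,W])/\rho)^{p-1}S$, as required. ■

For $p=2$ and a single label $x$, Lemma 2 says that a resistance bound in one dimension lower prevents $x$ from being rare on any run of layers in which it occurs. Under (b), on the other hand, the probabilities $\pi_t(\{x\})$ sum to exactly $d$ in each layer. The next lemma, which concerns only intervals on a line, compares these two facts.

**Lemma 3:** *Let $h\ge1$ and $k\ge0$ be integers, and put $M=2k+1$. Consider $h+k$ nonempty open intervals $I_x\subseteq(0,M)$. Suppose that in nondecreasing order their left endpoints are $0$ ($h$ times), $a_1,\dots,a_k$, and their right endpoints are $b_1,\dots,b_k$, $M$ ($h$ times), where*

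$$a_j\le2j-1,\qquad b_j\ge2j. \tag{6}$$

*For a nonempty open interval $W\subseteq(0,M)$, let $h+k(W)$ be the number of the $I_x$ that meet $W$. Let $q_x$ be a positive step function on $I_x$ such that*

$$\int_W\frac{dz}{q_x(z)}\le2k(W)+1\qquad\text{for every such }W\subseteq I_x. \tag{7}$$

*Then $\sum_x\int_{I_x}q_x\ge hM$.*

**Proof:** List each $a_j$ and each $b_j$ twice, by setting

$$\alpha_0=\beta_0=0,\qquad\alpha_{2j-1}=\alpha_{2j}=a_j,\qquad\beta_{2j-1}=\beta_{2j}=b_j,\qquad\alpha_M=\beta_M=M.$$

For $1\le j\le M$ put

$$U_j=(\alpha_{j-1},\alpha_j),\qquad V_j=(\beta_{j-1},\beta_j),\qquad G_j=(\alpha_{j-1},\beta_j).$$

We disregard finite sets of points. The $U_j$ then partition $(0,M)$, as do the $V_j$; some of them are empty. By (6), $G_j\supseteq(j-1,j)$. The number of the $G_j$ that meet $W=(z,z')$ is

$$1+2\,\#\{j:a_j<z'\}-2\,\#\{j:b_j\le z\}=2k(W)+1. \tag{8}$$

Writing $|\cdot|$ for length, define

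$$\Phi(b)=\max_{A_1\ge\dots\ge A_M\ge0}\ \sum_j\Big(2A_j\,|U_j\cap(0,b)|-A_j^2\Big),$$

$$\Psi(a)=\max_{0\le B_1\le\dots\le B_M}\ \sum_i\Big(2B_i\,|V_i\cap(a,M)|-B_i^2\Big).$$

*Step 1: separating the endpoints.* We claim that if $I_x=(a,b)$, then

$$\int_{I_x}q_x\ge\Phi(b)+\Psi(a)-M. \tag{9}$$

Take sequences $(A_j)$ and $(B_i)$ attaining the two maxima. Let $A(z)$ equal $A_j$ on $U_j\cap(0,b)$ and $0$ for $z>b$. Let $B(z)$ equal $B_i$ on $V_i\cap(a,M)$ and $0$ for $z<a$. Then $A$ is nonincreasing, $B$ is nondecreasing, and

$$A(z)\le A_j,\quad B(z)\le B_j\qquad\text{for }z\in G_j. \tag{10}$$

Put $\lambda=\min(A,B)$. For $y>0$, the set $\{\lambda^2>y\}$ is empty or a subinterval of $I_x$. By (10), it can meet $G_j$ only if $\min(A_j,B_j)^2>y$. Applying (7) and (8) to this set and integrating over $y$ gives

$$\int_{I_x}\lambda^2/q_x\le\sum_j\min(A_j,B_j)^2.$$

Put $C_j=\max(A_j,B_j)$. Since $q_x\ge2\lambda-\lambda^2/q_x$ and $\lambda=A+B-\max(A,B)$, we get

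$$\int_{I_x}q_x\ge\Big(2\int A-\sum_jA_j^2\Big)+\Big(2\int B-\sum_jB_j^2\Big)-\Big(2\int\max(A,B)-\sum_jC_j^2\Big).$$

The first two brackets are $\Phi(b)$ and $\Psi(a)$. On $(j-1,j)\subseteq G_j$ we have $\max(A,B)\le C_j$. The third bracket is therefore at most $\sum_j(2C_j-C_j^2)\le M$. This proves (9).

The last estimate, applied to $A$ or $B$ alone, shows that $\Phi\le M$ and $\Psi\le M$. The constant sequence $1$ then gives $\Phi(M)=\Psi(0)=M$. Summing (9) over $x$, we see that it remains to prove

$$\sum_{j=1}^k\big(\Phi(b_j)+\Psi(a_j)\big)\ge kM.$$

Since the $a_j$ and $b_j$ were listed twice, this is equivalent to

$$\sum_{i=1}^M\Phi(\beta_i)+\sum_{j=1}^M\Psi(\alpha_{j-1})\ge M^2+M. \tag{11}$$

*Step 2: one matrix for all the maxima.* For $1\le i,j\le M$ put

$$\xi_{ij}=|U_j\cap(0,\beta_i)|,\qquad\eta_{ij}=|V_i\cap(\alpha_{j-1},M)|.$$

Let $\Pi$ be the Euclidean projection onto the cone of nondecreasing vectors in $\mathbb R^M$, known as isotonic regression [14]. As for any closed convex cone,

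$$\langle y-\Pi y,\Pi y\rangle=0,\qquad\langle y-\Pi y,\zeta\rangle\le0\quad\text{for every nondecreasing }\zeta. \tag{12}$$

The map $\Pi$ also preserves the coordinatewise order. Indeed, let $y\ge y'$ and $\delta=(\Pi y'-\Pi y)^+$. The vectors $\Pi y+\delta$ and $\Pi y'-\delta$ are the maximum and the minimum of two nondecreasing vectors, so they are nondecreasing. By (12), $\langle y-\Pi y,\delta\rangle\le0\le\langle y'-\Pi y',\delta\rangle$. Subtracting gives $\langle y-y',\delta\rangle+\langle\delta,\delta\rangle\le0$, whence $\delta=0$.

Let $\kappa$ be the matrix obtained by applying $\Pi$ to each column of $\eta$. The entries $\eta_{ij}$ are nonnegative and nonincreasing in $j$, so the same is true of $\kappa_{ij}$. Thus every column of $\kappa$ is admissible in the definition of $\Psi$, and every row is admissible in the definition of $\Phi$. Using the equality in (12) for the columns, we find

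$$\Psi(\alpha_{j-1})\ge\sum_i\kappa_{ij}^2,\qquad\Phi(\beta_i)\ge\sum_j\big(2\kappa_{ij}\xi_{ij}-\kappa_{ij}^2\big).$$

The squares cancel when these inequalities are summed. Each column of $\xi$ is nondecreasing, so by the inequality in (12) the left side of (11) is at least

$$2\sum_{i,j}\kappa_{ij}\xi_{ij}\ge2\sum_{i,j}\eta_{ij}\xi_{ij}.$$

*Step 3: an area count.* The product $\xi_{ij}\eta_{ij}$ is the area of the rectangle

$$(U_j\cap(0,\beta_i))\times(V_i\cap(\alpha_{j-1},M)).$$

Its points $(z,z')$ with $z<z'$ are exactly the points of $U_j\times V_i$ with $z<z'$. Its points with $z>z'$ are exactly those of $(U_j\cap V_i)^2$ with $z>z'$. Therefore

$$2\sum_{i,j}\xi_{ij}\eta_{ij}=M^2+\sum_{i,j}|U_j\cap V_i|^2.$$

The nonempty sets $U_j\cap V_i$ are the pieces into which the points $a_1,\dots,a_k,b_1,\dots,b_k$ cut $(0,M)$. There are at most $2k+1=M$ pieces, and their total length is $M$. The sum of their squared lengths is thus at least $M$. This proves (11). ■

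**Theorem 1:** *Let $k\ge0$ be an integer.*

(i) *Under Assumption* (a), (b)*, a layer sequence with at most $d+k$ labels has $\rho_2\le2k+1$.*

(ii) *Under Assumption* (a), (b), (c)*, a layer sequence with at most $d+1+k$ labels has $\rho_2\le(2k+1)/(d+1)$.*

**Proof:** We treat both parts together. In (i) put $h_d=d$ and $c_d=1$. In (ii) put $h_d=c_d=d+1$. The assertion is that $c_d\rho_2\le2k+1$ whenever there are at most $h_d+k$ labels. It holds for $d=0$. For $d\ge1$, in both cases every layer has at least $h_d$ labels, and

$$h_{d-1}=h_d-1,\qquad c_d=c_{d-1}h_d/d.$$

Take a counterexample with $d$ least and, subject to that, with $k$ least. Write $h=h_d$, $M=2k+1$ and $\rho=\rho_2(\mathcal L)$, so that $c_d\rho>M$. Delete layers so that there is a positive extremal $w$. By the minimality of $k$ there are exactly $h+k$ labels.

Lay out the layers in order along $(0,M)$, giving $L_t$ a segment of length $Mw_t$. By (a), the layers in which a label $x$ occurs fill an interval, whose interior we call $I_x$. At least $h$ of these intervals begin at $0$, and at least $h$ end at $M$. Define $a_j$, $b_j$ and $k(W)$ as in Lemma 3.

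We first verify (6). Consider a run of layers with at most $h+k'$ labels, where $0\le k'<k$. By minimality its resistance is at most $(2k'+1)/c_d$. By (5) with $Y=\emptyset$, it occupies a length of at most

$$M(2k'+1)/(c_d\rho)\le2k'+1.$$

The layers in $(0,a_j)$ have at most $h+j-1$ labels, so $a_j\le2j-1$. The layers in $(b_j,M)$ have at most $h+k-j$ labels, so $M-b_j\le2(k-j)+1$, that is, $b_j\ge2j$. Both conclusions are trivial if the run in question is empty.

Next, on the segment of a layer $L_t$ in which $x$ occurs, define

$$q_x=\frac{M\,\pi_t(\{x\})}{c_{d-1}\,\rho}.$$

Let $W\subseteq I_x$ be a nonempty open interval, and let $W'$ index the layers whose segments meet $W$. The sequence $\mathcal L[\{x\},W']$ has members of size $d-1$ and at most $h_{d-1}+k(W)$ labels. By (5) and the minimality of $d$,

$$\int_W\frac{dz}{q_x}\le c_{d-1}\,\rho\sum_{t\in W'}\frac{w_t}{\pi_t(\{x\})}\le c_{d-1}\,\rho_2(\mathcal L[\{x\},W'])\le2k(W)+1.$$

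This is (7). Since $\sum_x\pi_t(\{x\})=d$ for every $t$, Lemma 3 gives

$$hM\le\sum_x\int_{I_x}q_x=\frac{M^2d}{c_{d-1}\,\rho}.$$

Hence $c_d\rho\le M$, a contradiction. ■

Theorem 1 depends on the members having a common size, which for polyhedra is guaranteed by simplicity. Without that condition, and for larger $p$, a cruder use of Lemma 2 still gives a polynomial bound. Let $H_p=1+\frac12+\dots+\frac1p$.

**Theorem 2:** *Under Assumption* (a) *alone, a layer sequence with $\mu$ labels has $\rho_p\le(\mu+1)^{12H_p}$ for every integer $p\ge2$.*

**Proof:** Put $\gamma=12H_p\ge18$. Take a counterexample with $\mu$ least and with a positive extremal $w$. Then $\mu\ge1$. Write $M=\mu+1$ and $\rho=\rho_p(\mathcal L)>M^\gamma$. Lay out the layers along $(0,1)$ with lengths $w_t$. Let the label $x$ occupy $I_x=(a_x,1-a_x')$, and regard $\pi_t(\{x\})$ as a step function $\pi_x$ on $(0,1)$.

The sequence $\mathcal L[\{x\},I(\{x\})]$ has fewer than $\mu$ labels. By (5), $\int_{I_x}\pi_x^{-1/(p-1)}\le1$, and Hölder's inequality then gives $\int\pi_x\ge|I_x|^p$.

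Let $\nu(z)$ be $\mu$ minus the size of a largest member of the layer at $z$. Then $\sum_x\pi_x\le\mu-\nu$. The function $\varphi(z)=1-(1-z)^p$ is concave on $[0,1]$ and vanishes at $0$, so it is subadditive. Hence

$$\int_0^1\nu\le\sum_x\big(1-|I_x|^p\big)\le\sum_x\big(\varphi(a_x)+\varphi(a_x')\big).$$

The layers to the left of the $j$th smallest $a_x$ have at most $j-1$ labels. By minimality and (5), that endpoint is at most $(j/M)^\gamma$. Now $\varphi$ is the distribution function of the minimum $Z$ of $p$ independent uniform variables on $(0,1)$, and $E(-\ln Z)=H_p$. Therefore

$$\sum_x\varphi(a_x)\le\sum_{j=1}^{M-1}\varphi\big((j/M)^\gamma\big)<M\int_0^1\varphi(y^\gamma)\,dy=M\,E\big(1-Z^{1/\gamma}\big)\le\frac{MH_p}{\gamma}=\frac M{12}.$$

The same bound holds for the $a_x'$, so $\int\nu<M/6$. Consequently there is a $z\in(0,1/3)$ with $\nu(z)+\nu(1-z)<M/2$.

Let $Y$ be the intersection of a largest member of the layer at $z$ and a largest member of the layer at $1-z$. At most $(M-1)/2$ labels lie outside $Y$. Let $W$ be the run of layers from the first of these two to the second. Then $w(W)\ge1/3$, and $W\subseteq I(Y)$ by (a). By (5) and minimality,

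$$\rho\le3\,\rho_p(\mathcal L[Y,W])\le3\Big(\frac{M+1}2\Big)^\gamma\le3\Big(\frac34\Big)^\gamma M^\gamma<M^\gamma,$$

a contradiction. ■

No attempt has been made to optimize the constant 12.

## 4. SEARCH TIMES FOR THE VERTEX REACHING ALGORITHM

We now return to the walk, which may be written as follows.

**Vertex Reaching Algorithm** (Smith [17])

1) Let $X_0$ be a vertex of $P$, and put $i=0$.

2) Pick one of the edges at $X_i$, each with the same probability, and let $X_{i+1}$ be its other end.

3) Increase $i$ by one and repeat step 2.

**Theorem 3:** *For any vertices $u,v$ of a simple polytope of dimension $n\ge2$ with $m$ facets and $r$ vertices,*

$$R(u,v)\le\frac{2(m-n)+1}{n},\qquad E_uT_v+E_vT_u\le\big(2(m-n)+1\big)\,r.$$

*For a simple pointed polyhedron that need not be bounded, $R(u,v)\le2(m-n)+3$.*

**Proof:** Combine Lemma 1 with Theorem 1(ii), taking $d=n-1$ and $k=m-n$, and then use (3). For the last assertion use Theorem 1(i) with $k=m-n+1$. ■

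The next result shows how little room remains in the first two bounds. We write $E$ without a subscript when $X_0$ is uniform over the vertices.

**Theorem 4:**

(i) *Every vertex $v$ of a simple polytope has $ET_v\ge(r-1)^2/r$.*

(ii) *For all $m>n\ge2$, some simple $n$-polytope with $m$ facets has vertices $u,v$ with $R(u,v)\ge(m-n)/(n+2)$.*

(iii) *As $n\to\infty$, there are simple $n$-polytopes with $m-n=n^2+n$ and $r\ge2^n$ that have a vertex $v$ with $ET_v\ge(1-o(1))(m-n)r$.*

**Proof:** Put $\tau(x)=E_xT_v$. For $x\ne v$, the sum of $\tau(x)-\tau(y)$ over the neighbors $y$ of $x$ equals $n$. For any nonzero $g$ with $g(v)=0$, it follows that

$$\sum_{xy}(\tau(x)-\tau(y))(g(x)-g(y))=n\sum_xg(x).$$

In particular $D_2(\tau)=n\sum_x\tau(x)$. The Cauchy–Schwarz inequality now gives

$$ET_v\ge\frac{n\,(\sum_xg(x))^2}{r\,D_2(g)}. \tag{13}$$

Taking $g=1$ away from $v$ proves (i).

For the other parts, begin with a simple polytope $Q$ and a vertex $v_0$, and number the facets through $v_0$ as $1,\dots,n$. For $i=1,\dots,j$, cut off $v_{i-1}$ by a new facet numbered $n+i$, and let $v_i$ be the new vertex lying on the facets $i+1,\dots,i+n$. Each cut preserves simplicity and adds $n-1$ to the number of vertices.

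Put $v=v_j$ and $g(v)=0$. On the other vertices of the final polytope, put $g=j+1$ if the vertex belongs to $Q$, and $g=j+1-i$ if it was created by the $i$th cut.

For $0\le i\le j$, exactly $n$ edges leave the set $\{g\le j-i\}$, namely the remnants of the edges at $v_i$. An edge is counted for both $i$ and $i+1$ only if its facets are $i+2,\dots,i+n$. No edge is counted three times, because $v_i$ and $v_{i+2}$ share only $n-2$ facets. Hence

$$D_2(g)\le n(j+1)+2j\le(n+2)(j+1).$$

Thus $R(u,v)\ge(j+1)/(n+2)$ for every vertex $u\ne v_0$ of $Q$. Taking $Q$ to be a simplex and $j=m-n-1$ proves (ii).

For (iii), take $Q$ to be a cube and $j=n^2$. Then $r=2^n+n^2(n-1)$ and $\sum_xg(x)\ge(2^n-1)(j+1)$. Substituting in (13) completes the proof. ■

Smith's value $r$ is thus essentially a lower bound from a uniform start, and the worst case exceeds it by a factor of order exactly $m-n$.

Smith also asked, for his algorithms in general, how long a run must be before it looks like an independent sample. He used the chi-square frequency statistic as one criterion. For the vertex reaching algorithm, the same factor $2(m-n)+1$ controls that statistic and two other natural measures.

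**Theorem 5:** *Let $P$ be a simple polytope of dimension $n\ge2$, and put $\Lambda=2(m-n)+1$.*

(i) *From any start, $\Pr(T_v>2j\Lambda r)\le2^{-j}$ for $j=1,2,\dots$*

(ii) *From any start, the expected time to visit every vertex is at most $\Lambda r(1+\ln r)$.*

(iii) *Let $X_0$ be uniform, and let $N_v$ count the visits to $v$ among $X_0,\dots,X_{N-1}$. For every $N\ge1$, the statistic $\chi^2=\sum_v(N_v-N/r)^2/(N/r)$ satisfies $E\chi^2\le\Lambda r$.*

**Proof:** Part (i) follows from Theorem 3 by applying Markov's inequality to successive blocks of $2\Lambda r$ steps. Part (ii) follows from the theorem of Matthews [11] that the expected cover time is at most $H_{r-1}\max_{u,v}E_uT_v$.

For (iii), let $1=\sigma_1>\sigma_2\ge\dots\ge\sigma_r\ge-1$ be the eigenvalues of the transition matrix. Let $\psi_i$ be corresponding eigenfunctions, orthonormal under the uniform distribution. By Parseval's identity,

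$$\chi^2=\frac1N\sum_{i\ge2}\Big(\sum_{t<N}\psi_i(X_t)\Big)^2.$$

The $i$th square has expectation $N+2\sum_{t=1}^{N-1}\sum_{l=1}^t\sigma_i^l$. This is at most $N(1+\sigma_i)/(1-\sigma_i)$ if $\sigma_i\ge0$, and at most $N$ otherwise. In both cases it is at most $2N/(1-\sigma_i)$. The eigentime identity [1, Chapter 3] states that

$$\sum_{i\ge2}\frac1{1-\sigma_i}=\frac1{r^2}\sum_{u,v}E_uT_v,$$

and the right side is at most $\Lambda r/2$ by Theorem 3. ■

For independent uniform draws, the expected cover time is about $r\ln r$ and $E\chi^2=r-1$. Part (i) is a geometric bound on the tail only. We do not claim that $T_v$ has an approximately geometric law.

When $P$ is not simple, Theorem 2 takes the place of Theorem 1.

**Theorem 6:** *Let $P$ be any pointed polyhedron with $m$ facets, and let $p\ge2$ be an integer. For all vertices $u,v$ and every function $f$ on the vertices,*

$$|f(u)-f(v)|\le(m+1)^{12H_p}\,D_p(f)^{1/p}. \tag{14}$$

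*Moreover $R(u,v)\le(m+1)^{18}$. If $P$ has at most $(m+1)^p$ bounded edges, its graph has diameter at most $(m+1)^{13+12\ln p}$.*

**Proof:** The first two assertions follow from Lemma 1 and Theorem 2. For the third, apply (14) to $f=\operatorname{dist}(u,\cdot)$, which changes by at most 1 along each edge, and use $H_p\le1+\ln p$. ■

The polynomial Hirsch conjecture asserts an inequality of the form (14), with a polynomial factor, when $D_p(f)^{1/p}$ is replaced by the largest change of $f$ along an edge. Our exponent grows like $\ln p$, so that case is not reached. Theorem 6 does show that a polyhedron with quasi-polynomially many vertices has diameter $m^{O(\log\log m)}$.

Table 1 illustrates Theorems 3 and 4 for simple polytopes with $m=2n$. It compares them with the estimate obtained from (3) and the diameter bound of [19].

| Dimension $n$ | Upper bound from diameter, $n(m-n)^{\log_2n}$ | Upper bound, Theorem 3 | Lower bound, Theorem 4(ii) |
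|---|---|---|---|
| 10 | $2.1\times10^{4}$ | 21 | 8.3 |
| 100 | $1.9\times10^{15}$ | 201 | 98.0 |
| 1000 | $7.9\times10^{32}$ | 2001 | 998.0 |

Table 1 - Bounds on the Largest Value of $(E_uT_v+E_vT_u)/r$ for Simple Polytopes with $2n$ Facets.

Since $r$ may be exponential, these results do not make blind search an efficient optimization method. A deterministic enumeration with polynomial work per vertex is also available (Avis and Fukuda [2]). What they show is that on a simple polytope, a walk with no memory and no guidance comes within a factor $2(m-n)+1$ of ideal uniform sampling. Whether the constant 2 can be replaced by 1 remains open.
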